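# Worst-Case Saturation Property on Multiple Domains and Deterministic Broadcast Channel Code with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sets out to determine how the saturation property of an ensemble of functions passes from one domain to $k$ domains. The bins are independent across domains and otherwise arbitrary, so no hash property is assumed. We show that the largest probability of missing a set with small marginals (a spread set) is governed by an explicit expression in the single-domain miss probabilities. For any $0<\eta<1$, the upper and lower bounds agree up to $17+\log(1/\eta)$ bits per domain and, apart from a constant factor, a power $1-\eta$ of the probability. In particular, the single-domain saturation property by itself implies a multiple-domain one.

Furthermore, for deterministic broadcast channels at a fixed error probability at most $1/2$, we determine the one-shot message sizes within $\log\log k+O(1)$ bits per receiver, and we show that this gap occurs. When every message set has at least a constant times $k\log k$ elements, the bound is attained by decoders that switch among $O(\log k)$ functions from any ensemble with bounded hash parameters, such as sparse matrices.

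## I. Introduction

This paper sets out to determine what must be known about an ensemble on one domain in order to use it on $k$ domains, and how the cost grows with $k$. We study the saturation property [2], which says that a random bin is likely to meet any given large set. Its extension to several domains allows the encoder of a broadcast channel code to find a jointly typical tuple in a product of bins [1][4].

Muramatsu and Miyake [1, Lemmas 6 and 7] derived this extension from the strong hash property by a second moment argument. Later multi-terminal constructions such as [3] rest on the same property. Their bound requires $\log k$ redundant bits on each domain. Sharp one-shot covering bounds for codebooks of independent codewords are given in [5]. For the companion property, collision resistance, Bauwens and Zimand [6] showed that a single-source guarantee can be used as a black box for $k$ sources. We treat saturation for arbitrary independent bins and give matching upper and lower bounds on its worst-case behavior (Theorem 1).

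When each point enters its bin independently, the problem is settled up to a constant by the spread lemma of Alweiss, Lovett, Wu and Zhang [7], in the form proved by Frankston, Kahn, Narayanan and Park [8]. That form was strengthened by Park and Pham [9] and refined in [10]–[13]. These results sample points independently, or sample a uniform set of given size. A coset of a random matrix is far from either model. Theorem 1 extends the $k$-partite spread lemma to arbitrary dependence inside each domain. For example, on a large enough domain the redundancy at error probability $1/2$ is $\log k+O(1)$ bits for one coset of a uniformly random binary matrix. It falls to $\log\log k+O(1)$ bits for a union of about $\log k$ independent cosets, and no bin of density at most $1/4$ does better (Theorem 3).

The capacity region of a deterministic broadcast channel is classical [14][15]. For two receivers, Fawzi and Fermé [16] approximate the one-shot success probability within a constant factor. We determine the one-shot message sizes for $k$ receivers up to a gap of optimal order in $k$, and we construct decoders from sparse matrices (Theorems 4 and 5).

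The proof of Theorem 1 has three ingredients. First, we assign to each point a rate such that sampling points independently at these rates is, up to controlled errors, no better than the given bin. This uses Fujishige's lexicographically optimal base [17]. Second, we replace the bins by these samples one domain at a time, as in Lindeberg's method. Third, since the rates vary from point to point, we prove a spread lemma in which each point pays its own logarithm. Its counting step is that of Park and Pham [9].

## II. Definitions and Notations

The base of $\log$ is $2$, and $\ln$ is the natural logarithm. Let $\mathcal K\equiv\{1,\dots,k\}$. The domains $\mathcal U_1,\dots,\mathcal U_k$ are nonempty finite sets, regarded as disjoint. For a tuple $u$ and $\mathcal J\subset\mathcal K$, let $u_{\mathcal J}\equiv(u_j)_{j\in\mathcal J}$. Bold letters such as $\boldsymbol N=(N_1,\dots,N_k)$ denote vectors of positive numbers.

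A *bin* $\mathsf C_j$ is a random subset of $\mathcal U_j$, and its *density* is $E|\mathsf C_j|/|\mathcal U_j|$. **The bins $\mathsf C_1,\dots,\mathsf C_k$ are always mutually independent.** For $\mathcal S\subset\mathcal U_j$ and $\mathcal T\subset\mathcal U_1\times\dots\times\mathcal U_k$, define
$$
m_j(\mathcal S)\equiv\Pr[\mathcal S\cap\mathsf C_j=\emptyset],\qquad
m(\mathcal T)\equiv\Pr[\mathcal T\cap(\mathsf C_1\times\dots\times\mathsf C_k)=\emptyset].
$$

An *ensemble* is a random function $\mathsf A$ with values in a set of $M$ elements. Its bin is $\{u:\mathsf Au=\mathsf a\}$, where $\mathsf a$ is uniform on that set and independent of $\mathsf A$. *Random binning* is the ensemble whose values at all points are independent and uniform.

For $\alpha\ge1$ and $\beta\geq0$, an ensemble has the *$(\alpha,\beta)$-hash property* [2] if, for all sets $\mathcal S,\mathcal S'$,
$$
\sum_{u\in\mathcal S,\,u'\in\mathcal S'}\Pr[\mathsf Au=\mathsf Au']\le|\mathcal S\cap\mathcal S'|+\frac{\alpha|\mathcal S||\mathcal S'|}{M}+\beta\min\{|\mathcal S|,|\mathcal S'|\}.\tag{1}
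$$
Universal classes, including uniformly random matrices, satisfy (1) with $(\alpha,\beta)=(1,0)$. The sparse matrices of [2] satisfy it with $(\alpha,\beta)\to(1,0)$ as the block length grows.

**Definition 1.** A set $\mathcal T$ is *$\boldsymbol N$-spread* if it supports a probability distribution $\mu$ whose marginals satisfy
$$
\mu_{\mathcal J}(u_{\mathcal J})\le\prod_{j\in\mathcal J}N_j^{-1}\quad\text{for all }\mathcal J\subset\mathcal K\text{ and all }u_{\mathcal J}.
$$

This is the one-shot form of the conditions $\sum_{j\in\mathcal J}R_j\le H(U_{\mathcal J})$. If the uniform distribution on $\mathcal T$ witnesses that $\mathcal T$ is $K\boldsymbol M$-spread, then the bound of [1, Lemma 7] gives
$$
m(\mathcal T)\le\Big[\alpha+\frac{1+\beta}{K}\Big]^k-1.\tag{2}
$$
The right side is small only if $\alpha-1=O(1/k)$ and $K$ is at least of order $k$.

**Remark 1.** The strong hash property of [1] requires, for each $u$, that the collision probabilities $\Pr[\mathsf Au=\mathsf Au']$ with $u'\ne u$ exceeding $\alpha'/M$ sum to at most $\beta'$. It implies (1) by [1, Lemma 1]. The converse also holds, with $\alpha'=\alpha[1+\sqrt\beta]$ and $\beta'=\beta+\sqrt\beta$.

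To see this, let $\mathcal S'$ be the set of these $u'$, assumed nonempty, and let $P$ be the sum. Then $P>\alpha'|\mathcal S'|/M$. Applying (1) with $\mathcal S=\{u\}$ gives $P<P/[1+\sqrt\beta]+\beta$. Hence $\beta>0$ and $P\le\beta'$. We therefore do not distinguish the two properties.

## III. Saturation Property on Multiple Domains

### A. Formal Definition and Main Theorem

The following quantity involves only single-domain probabilities.

**Definition 2.** A *test* for $\boldsymbol N$ consists of disjoint groups $\mathcal G_1,\dots,\mathcal G_s\subset\mathcal K$, where $s\ge0$, and sets $\mathcal S_j\subset\mathcal U_j$ such that
$$
\sum_{j\in\mathcal G_i}\frac{|\mathcal S_j|}{N_j}\ge1\quad\text{for every }i.
$$
Let $\Delta(\boldsymbol N)$ be the maximum, over all tests, of
$$
\sum_{i=1}^s\prod_{j\in\mathcal G_i}m_j(\mathcal S_j).
$$

We have the following theorem, which is proved in Section V-B.

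**Theorem 1.** *Let $\mathsf C_1,\dots,\mathsf C_k$ be arbitrary independent bins.*

*(a) For $0<\eta<1$, every $[2^{16}/\eta]\boldsymbol N$-spread set $\mathcal T$ satisfies*
$$
m(\mathcal T)\le6\,\Delta(\boldsymbol N)^{1-\eta}.
$$

*(b) If $|\mathcal U_j|\ge N_j$ for all $j$, then some $[\boldsymbol N/2]$-spread set $\mathcal T$ satisfies*
$$
m(\mathcal T)\ge1-e^{-\Delta(\boldsymbol N)}.
$$

The set in (b) consists of the tuples that have $u_j\in\mathcal S_j$ for at least one $j$ in each group. This is a version of the tribes function [18]. Thus, up to the stated losses, such sets are the hardest spread sets for every choice of bins. The constants depend neither on $k$ nor on the bins.

**Corollary 1.** *Assume only that $m_j(\mathcal S)\le\delta_j$ whenever $|\mathcal S|\ge n_j$. Then, for $0<\eta<1$, every $[2^{16}k/\eta]\boldsymbol n$-spread set satisfies $m(\mathcal T)\le6[\sum_j\delta_j]^{1-\eta}$.*

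Indeed, each group of a test for $k\boldsymbol n$ contains some $j$ with $|\mathcal S_j|\ge n_j$, so $\Delta(k\boldsymbol n)\le\sum_j\delta_j$. Hence the conclusion of the single-domain lemma [1, Lemma 3] is enough for a multiple-domain lemma.

**Remark 2.** The factor $k$ in Corollary 1 is necessary, and product sets do not detect it. Let $M\ge2k$, let $n$ be even, and let $|\mathcal U_j|\ge kn/2$. Take a function with $M$ values that is constant on a fixed set of size $n/2$ and is random binning elsewhere. It satisfies the assumption with $\delta_j=e^{-n/(2M)}$. The test with the single group $\mathcal K$ and these fixed sets shows that $\Delta\ge[1-1/M]^k\ge1/2$ at $N_j=kn/2$. By Theorem 1(b), some set with spread parameters $kn/4$ is missed with constant probability.

### B. Ensembles with Hash Property

The next theorem shows that independent repetition removes both restrictions in (2).

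**Theorem 2.** *Let $\mathsf C_j$ be the union of $r$ independent bins of an ensemble with $M_j$ values and the $(\alpha,\beta)$-hash property. Then, for every $K>0$,*
$$
\Delta(K\boldsymbol M)\le k\Big[1-\frac{K}{\alpha K+1+\beta}\Big]^r.
$$
*In particular, $\Delta(\boldsymbol M)\le\varepsilon$ if $r\ge[\alpha+\beta+1]\ln(k/\varepsilon)$.*

Now let all $k$ bins have the same distribution, on copies of a domain $\mathcal U$, with density $p>0$. Let $N^*$ be the infimum of those $N$ for which every $(N,\dots,N)$-spread set satisfies $m(\mathcal T)\le1/2$. We call $\sigma\equiv\log(pN^*)$ the *redundancy*. Below, $O(1)$ denotes a term bounded by an absolute constant.

**Theorem 3.** *Let $k\ge3$.*

*(a) Every bin with $p\le1/4$ and $|\mathcal U|\ge p^{-1}\ln k$ has $\sigma\ge\log\ln k-3$.*

*(b) Under the same conditions, random binning has $\sigma=\log\log k+O(1)$.*

*(c) Let $1\le r\le\log k$, $2^l\ge4r$, and $n\ge l+\log k$. The union of $r$ independent bins of uniformly random binary $l\times n$ matrices has*
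$$
\sigma=\frac{\log k}{r}+\log r+O(1).
$$

With $r=1$, part (c) shows that the redundancy required by (2) cannot be improved under the hash property alone. The upper bound in (b) also follows directly from the spread lemma [8].

## IV. Broadcast Channel Coding

A deterministic broadcast channel maps an input to a tuple of outputs in $\mathcal U_1\times\dots\times\mathcal U_k$. Let $\mathcal T$ be the set of attainable tuples. We consider a single use of the channel, which may itself be a block of uses of another channel.

A code of size $\boldsymbol M$ has independent uniform messages, the $j$-th taking $M_j$ values. It consists of an encoder and decoders $\psi_j$ on $\mathcal U_j$. An error occurs if any receiver is wrong. For given decoders, the best encoder fails on messages $(v_1,\dots,v_k)$ exactly when $\mathcal T$ misses $\psi_1^{-1}(v_1)\times\dots\times\psi_k^{-1}(v_k)$.

**Theorem 4.** *Let $0<\varepsilon<1$.*

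*(a) If a code of size $\boldsymbol M$ has error probability at most $1/2$, then $\mathcal T$ is $[\boldsymbol M/2]$-spread.*

*(b) If $\mathcal T$ is $2^{17}\ln(36k/\varepsilon^2)\boldsymbol M$-spread, then a code of size $\boldsymbol M$ has error probability at most $\varepsilon$.*

*(c) Let $K\equiv\lfloor[\ln k]/8\rfloor\ge1$. There are a deterministic channel and a size $\boldsymbol M$ such that $\mathcal T$ is $K\boldsymbol M$-spread, but every code of size $\boldsymbol M$ succeeds with probability at most $2Ke^{-[k-1]/\sqrt k}$.*

Being spread is a system of linear inequalities in $\mu$. At a fixed error probability at most $1/2$, it therefore determines the message sizes within $\log\log k+O(1)$ bits per receiver. (Receivers whose message set would shrink to one element are left out.) By (c), this gap is present even for the best code.

Part (b) uses random binning, and a bound of this order also follows from [8]. The next theorem replaces the random tables by structured decoders.

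**Theorem 5.** *For each $j$, fix an ensemble on $\mathcal U_j$ with the $(\alpha,\beta)$-hash property and with values in an abelian group of order $M_j$. Let $0<\varepsilon<1$, $\kappa\equiv\alpha+\beta+1$, and $K\equiv\ln(108k/\varepsilon^2)$. Fix an integer $r\ge2\kappa K$ and, for each $j$, a universal class of functions $\mathcal U_j\to\{1,\dots,r\}$.*

*Assume that $M_j\ge864rk/\varepsilon^2$ for all $j$ and that $\mathcal T$ is $2^{19}\kappa K\boldsymbol M$-spread. Then there is a code of size $\boldsymbol M$ with error probability at most $\varepsilon$ whose decoders are*
$$
\psi_j(u)=A_{j,i}u+c_{j,i},\qquad i=B_ju.\tag{3}
$$
*Here $B_j$ belongs to the universal class, $A_{j,1},\dots,A_{j,r}$ are functions (sparse matrices) from the ensemble, and the $c_{j,i}$ are group elements.*

For binary outputs and $r$ a power of two, $B_j$ can be a matrix with $\log r$ rows. Decoding then consists of computing these few parities and one sparse matrix product. We make no claim about the complexity of encoding.

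## V. Proof of Theorems

### A. Fundamental Lemmas

The following lemmas are proved in the Appendix. In Lemmas 1 and 2, $m(\mathcal S)$ refers to a single bin.

**Lemma 1.** *The bin of an ensemble with $M$ values and the $(\alpha,\beta)$-hash property satisfies*
$$
m(\mathcal S)\le1-\frac{x}{\alpha x+1+\beta},\qquad x\equiv\frac{|\mathcal S|}{M}.
$$

**Lemma 2.** *Consider any bin on $\mathcal U$ and any $N>0$. Put $\lambda(\mathcal S)\equiv|\mathcal S|/N$ and $g(\mathcal S)\equiv-\ln m(\mathcal S)\in[0,\infty]$, and call $\mathcal S$ small if $\lambda(\mathcal S)<1$. There is a function $w:\mathcal U\to[0,\infty]$ with the following properties.*

*(i) Every small $\mathcal S$ satisfies $g(\mathcal S)\ge\frac1{2N}\sum_{x\in\mathcal S}w(x)$.*

*(ii) For every $\rho\ge1$, there is a small $\mathcal S$ such that*
$$
g(\mathcal S)\le4\rho\lambda(\mathcal S)\quad\text{and}\quad\min\big\{1,\lambda(\{x:w(x)\le\rho\})\big\}\le4\rho\lambda(\mathcal S).
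$$

**Lemma 3.** *Let each point $x$ of a finite set $\Omega$ have a weight $q_x>0$ and an integer level $d(x)\ge0$. Let $\mathcal H$ be a family of subsets of $\Omega$ with the following properties.*

- *For every integer $i\ge0$, each member has at most $2^i$ points of level at most $i$.*
- *Some measure $\nu$ on $\mathcal H$ of total mass greater than $1/7$ satisfies $\nu(\{\mathcal E:\mathcal E\supset\mathcal S\})\le\prod_{x\in\mathcal S}q_x$ for all $\mathcal S\subset\Omega$.*

*Let $L\ge0$ be an integer. Let $\mathsf V$ contain each $x$ independently with probability at least*
$$
1-\exp\big(-2^9q_x[d(x)+L+2]\big).
$$
*Then $\mathsf V$ contains a member of $\mathcal H$ with probability at least $1-2^{-L}$.*

**Lemma 4.** *If $m_j(\mathcal S)\le e^{-|\mathcal S|/n_j}+\delta_j$ for all $j$ and $\mathcal S$, where $\delta_j\geq0$, then $\Delta(K\boldsymbol n)\le ke^{-K}+\sum_j\delta_j$.*

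**Lemma 5.** *Let $\mathsf C$ be a bin on $\mathcal U$ of density $p\le1/4$. Let $\mathsf S$ be an independent, uniformly chosen subset of size $t\le|\mathcal U|/2$. Then $\Pr[\mathsf S\cap\mathsf C=\emptyset]\ge e^{-4pt}$.*

### B. Proof of Theorem 1

We begin with (a), which is trivial if $\Delta(\boldsymbol N)>1$. Otherwise it suffices to prove $m(\mathcal T)\le6\varepsilon^{1-\eta}$ for every $\varepsilon\in(0,1]$ with $\varepsilon\ge\Delta(\boldsymbol N)$. Put
$$
\Lambda\equiv\ln(e/\varepsilon),\qquad\rho_0\equiv\eta\Lambda/3,\qquad D\equiv2^{16}/\eta.
$$
Let $\lambda$, $g_j$ and $w$ be given by Lemma 2 on each domain $\mathcal U_j$, with $N=N_j$. Let $\delta_j$ be the largest value of $m_j$ on a set that is not small, or $0$ if there is none. Tests with groups of one element show that $\sum_j\delta_j\le\varepsilon$.

**First, we derive a packing bound.** Let $\rho>0$, and suppose that each $\mathcal S_j$ is small and satisfies $g_j(\mathcal S_j)\le\rho\lambda(\mathcal S_j)$. Then
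$$
\sum_{j}\lambda(\mathcal S_j)\le1+2\varepsilon e^{2\rho}.\tag{4}
$$
To prove this, scan the indices in order and close a group whenever its sum of $\lambda(\mathcal S_j)$ reaches $1$. Each closed group has sum less than $2$, so its product of $m_j(\mathcal S_j)$ is at least $e^{-2\rho}$. The closed groups form a test, so there are at most $\varepsilon e^{2\rho}$ of them. The remaining indices have sum less than $1$, which gives (4).

**Next, we compare each bin with an independent sample of points.** Define
$$
b_j\equiv\max_{\mathcal S\subset\mathcal U_j\text{ small}}\big[\rho_0\lambda(\mathcal S)-g_j(\mathcal S)\big].
$$
The empty set shows that $b_j\ge0$. Hence the maximizers satisfy the assumption of (4) with $\rho=\rho_0$. Since $\varepsilon e^{2\rho_0}\le\varepsilon^{1/3}e^{2/3}<2$, we obtain
$$
\sum_jb_j\le5\rho_0.\tag{5}
$$

Let $\mathsf V_j$ contain each $x\in\mathcal U_j$ independently with probability
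$$
1-\exp\Big(-\frac{w(x)+2\rho_0}{4N_j}\Big),
$$
with all bins and samples independent. For small $\mathcal S$, we average Lemma 2(i) with the inequality $g_j(\mathcal S)\ge\rho_0\lambda(\mathcal S)-b_j$. For other sets, we use $m_j(\mathcal S)\le\delta_j$. Thus every $\mathcal S\subset\mathcal U_j$ satisfies
$$
m_j(\mathcal S)\le e^{b_j/2}\Pr[\mathcal S\cap\mathsf V_j=\emptyset]+\delta_j.\tag{6}
$$

**Next, we replace the bins one at a time.** Let $P_j$ be the probability that $\mathcal T$ misses
$$
\mathsf V_1\times\dots\times\mathsf V_j\times\mathsf C_{j+1}\times\dots\times\mathsf C_k.
$$
Condition on all factors except the $j$-th. Let $\mathcal S$ be the set of points of $\mathcal U_j$ that can be completed to a member of $\mathcal T$ by points of those factors. The product misses $\mathcal T$ exactly when its $j$-th factor misses $\mathcal S$. Hence (6) gives $P_{j-1}\le e^{b_j/2}P_j+\delta_j$. Iterating and using (5), we have
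$$
m(\mathcal T)=P_0\le e^{5\rho_0/2}[P_k+\varepsilon]\le e\,\varepsilon^{-\eta}[P_k+\varepsilon].\tag{7}
$$

**Finally, we show that $P_k\le\varepsilon$.** Let $\mu$ witness that $\mathcal T$ is $D\boldsymbol N$-spread, and regard each tuple as a subset of $\Omega\equiv\bigcup_j\mathcal U_j$. For $\rho\ge1$, the $\mu$-expected number of points $x$ of a tuple with $w(x)\le\rho$ is at most
$$
\sum_j\min\big\{1,\lambda(\{x\in\mathcal U_j:w(x)\le\rho\})\big\}
\le4\rho[1+2\varepsilon e^{8\rho}]\le e^{11\rho}\le2^{16\rho},\tag{8}
$$
where the first inequality comes from Lemma 2(ii) and (4) with $4\rho$ in place of $\rho$.

Define
$$
d(x)\equiv18\min\{\lfloor w(x)\rfloor+1,\ k\}.
$$
For an integer $1\le t<k$, the condition $d(x)\le18t$ implies $w(x)\le t$. By (8) and Markov's inequality, a tuple has more than $2^{18t}$ such points with $\mu$-probability at most $4^{-t}$. For $t\ge k$ this cannot happen, because a tuple has only $k$ points. Deleting all these tuples leaves a family $\mathcal H$ with $\mu(\mathcal H)\ge2/3$. Since all levels are positive multiples of $18$, this family satisfies the level condition of Lemma 3.

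We apply Lemma 3 with $\nu$ the restriction of $\mu$ to $\mathcal H$, with $q_x\equiv1/[DN_j]$ on $\mathcal U_j$, and with $L\equiv\lceil\log(1/\varepsilon)\rceil$. The required bound on the inclusion probabilities is
$$
D[w(x)+2\rho_0]\ge2^{11}[d(x)+L+2].
$$
It holds because $d(x)+L+2\le18w(x)+21\Lambda$, while $D\ge18\cdot2^{11}$ and $2D\rho_0=2^{17}\Lambda/3\ge21\cdot2^{11}\Lambda$. Therefore $P_k\le2^{-L}\le\varepsilon$. Now (7) gives $m(\mathcal T)\le2e\,\varepsilon^{1-\eta}$, which proves (a).

To prove (b), take a test attaining $\Delta(\boldsymbol N)$. Let $\mathcal T$ consist of the tuples having $u_j\in\mathcal S_j$ for some $j$ in each group. The product of bins misses $\mathcal T$ whenever all the sets of one group are missed. These events are independent, so
$$
m(\mathcal T)\ge1-\prod_i\Big[1-\prod_{j\in\mathcal G_i}m_j(\mathcal S_j)\Big]\ge1-e^{-\Delta(\boldsymbol N)}.
$$

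We define $\mu$ independently on the groups. In each group, choose one index $j$ with probability proportional to $|\mathcal S_j|/N_j$, and draw $u_j$ uniformly from $\mathcal S_j$. Index $j$ is chosen with probability at most $|\mathcal S_j|/N_j$. Draw every other coordinate, including those outside the groups, independently and uniformly from its domain.

For $\mathcal J$ inside one group, we distinguish whether the chosen index is outside $\mathcal J$ or is a given element of $\mathcal J$. Since $|\mathcal U_j|\ge N_j$, this gives
$$
\mu_{\mathcal J}(u_{\mathcal J})\le[1+|\mathcal J|]\prod_{j\in\mathcal J}N_j^{-1}\le\prod_{j\in\mathcal J}[N_j/2]^{-1}.
$$
Marginals factor over the groups and the remaining coordinates, so $\mathcal T$ is $[\boldsymbol N/2]$-spread. ∎

### C. Proof of Theorem 2

Let
$$
\phi(x)\equiv-\ln\Big[1-\frac{x}{\alpha x+1+\beta}\Big].
$$
Then $\phi(0)=0$, and
$$
\phi'(x)=\frac{1+\beta}{[\alpha x+1+\beta][(\alpha-1)x+1+\beta]}
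$$
is positive and decreasing. Hence $\phi$ is increasing and subadditive. By Lemma 1, $m_j(\mathcal S)\le\exp(-r\phi(|\mathcal S|/M_j))$.

Each group of a test for $K\boldsymbol M$ has $\sum_j|\mathcal S_j|/M_j\ge K$, so it contributes at most $e^{-r\phi(K)}$. There are at most $k$ groups, which proves the bound. The last assertion follows from $\phi(1)\ge1/[\alpha+\beta+1]$. ∎

### D. Proof of Theorem 3

We use two facts. If $m_j(\mathcal S)\ge1/k$, then $\mathcal S^k$ is missed with probability at least $1-1/e>1/2$, and hence $N^*\ge|\mathcal S|$. If $\Delta(N,\dots,N)\le1/144$, then Theorem 1(a) with $\eta=1/2$ gives $N^*\le2^{17}N$.

For (a), put $t\equiv\lfloor[\ln k]/[4p]\rfloor$, which is at least $[\ln k]/[8p]$. By Lemma 5, some set of size $t$ is missed with probability at least $1/k$. Thus $pN^*\ge[\ln k]/8$.

For (b), random binning satisfies $m_j(\mathcal S)\le e^{-p|\mathcal S|}$. Lemma 4 with $K=\ln(144k)$ gives the upper bound, and (a) gives the lower bound.

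For (c), the density $p=1-[1-2^{-l}]^r$ lies between $r2^{-l-1}$ and $r2^{-l}$. Theorem 2 with $(\alpha,\beta)=(1,0)$ and $K=[144k]^{1/r}$ gives the upper bound.

For the lower bound, put $s\equiv\lfloor[\log k]/r\rfloor-3$. If $s<0$, then $[\log k]/r+\log r\le3+\log\log k$, and (a) applies. Otherwise let $\mathcal S$ be a subspace of dimension $l+s$. For one random matrix, let $X$ count the nonempty sets of rows whose sum vanishes on $\mathcal S$. These events are pairwise independent, and $2^{-s-1}\le EX\le1$. Hence
$$
\Pr[X>0]\ge\frac{EX}{1+EX}\ge2^{-s-2}.
$$
When $X>0$, the image of $\mathcal S$ is a proper subspace, so the bin misses $\mathcal S$ with probability at least $1/2$. All $r$ bins therefore miss it with probability at least $2^{-[s+3]r}\ge1/k$. Thus $N^*\ge2^{l+s}$ and $\sigma\ge s+\log r-1$. ∎

### E. Proof of Theorem 4

For (a), let $\mu$ be uniform on the output tuples of the correctly decoded message tuples. There are at least $\frac12\prod_jM_j$ of them. Since $u_{\mathcal J}$ determines the messages in $\mathcal J$, at most $\prod_{j\notin\mathcal J}M_j$ of them share a given $u_{\mathcal J}$. Thus $\mu_{\mathcal J}\le2\prod_{j\in\mathcal J}M_j^{-1}$, which suffices for nonempty $\mathcal J$.

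For (b), choose the decoders by independent random binning. The expected error probability is $m(\mathcal T)$. Lemma 4 with $K=\ln(36k/\varepsilon^2)$ gives $\Delta(K\boldsymbol M)\le\varepsilon^2/36$. Theorem 1(a) with $\eta=1/2$ then gives $m(\mathcal T)\le\varepsilon$.

For (c), fix any integer $M\ge4$ and put $t\equiv KM$. For $j\ge2$, let $|\mathcal U_j|=2t$ and $M_j\equiv M$. Let $\mathcal U_1$ be the set of all tuples $(\mathcal S_2,\dots,\mathcal S_k)$ of subsets $\mathcal S_j\subset\mathcal U_j$ of size $t$, and let $M_1\equiv\lfloor|\mathcal U_1|/K\rfloor$. The attainable outputs are
$$
\mathcal T\equiv\big\{((\mathcal S_2,\dots,\mathcal S_k),u_2,\dots,u_k):u_j\in\mathcal S_j\text{ for all }j\ge2\big\}.
$$
Under the uniform distribution on $\mathcal T$, a marginal is at most $|\mathcal U_1|^{-1}t^{-[|\mathcal J|-1]}$ if $1\in\mathcal J$, and equals $[2t]^{-|\mathcal J|}$ otherwise. So $\mathcal T$ is $K\boldsymbol M$-spread.

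Fix any decoders, and let $\mathsf S_j$ be a uniform subset of $\mathcal U_j$ of size $t$. For a uniform message $\mathsf v$, the bin $\psi_j^{-1}(\mathsf v)$ has density $1/M$. Lemma 5 gives
$$
E|\psi_j(\mathsf S_j)|/M\le1-e^{-4K}\le1-k^{-1/2}.
$$
Each point of $\mathcal U_1$ serves at most $\prod_{j\ge2}|\psi_j(\mathcal S_j)|$ message tuples. The success probability is therefore at most
$$
\frac{|\mathcal U_1|}{M_1}\prod_{j\ge2}\frac{E|\psi_j(\mathsf S_j)|}{M}\le2Ke^{-[k-1]/\sqrt k}.\qquad∎
$$

### F. Proof of Theorem 5

Choose all functions in (3) independently from their ensembles and classes, and choose the $c_{j,i}$ independently and uniformly. For a fixed message $v_j$, let $\mathsf C_j\equiv\psi_j^{-1}(v_j)$. Its distribution does not depend on $v_j$, so the expected error probability is $m(\mathcal T)$.

Fix $j$ and $\mathcal S\subset\mathcal U_j$, and let $Z_i$ count the $u\in\mathcal S$ with $B_ju=i$. Given $B_j$, these $r$ parts are tested against independent bins. Since $x/[\alpha x+1+\beta]\ge\min\{x,1\}/\kappa$, Lemma 1 gives
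$$
m_j(\mathcal S)\le E\exp\Big(-\frac1\kappa\sum_{i=1}^r\min\{Z_i/M_j,1\}\Big).\tag{9}
$$
If $|\mathcal S|\le M_j$, the sum equals $|\mathcal S|/M_j$.

Suppose that $|\mathcal S|>M_j$. Universality means that distinct points collide with probability at most $1/r$, so
$$
E\sum_i\big[Z_i-|\mathcal S|/r\big]^2\le|\mathcal S|.
$$
If more than $r/2$ indices have $Z_i<|\mathcal S|/[2r]$, this sum of squares exceeds $|\mathcal S|^2/[8r]$. That event has probability at most $8r/M_j$. Outside it, the sum in (9) is at least $\min\{|\mathcal S|/[4M_j],\,r/2\}$. In all cases,
$$
m_j(\mathcal S)\le e^{-|\mathcal S|/[4\kappa M_j]}+e^{-r/[2\kappa]}+\frac{8r}{M_j}.
$$
Lemma 4 and the assumptions give
$$
\Delta(4\kappa K\boldsymbol M)\le2ke^{-K}+\frac{\varepsilon^2}{108}=\frac{\varepsilon^2}{36}.
$$
By Theorem 1(a) with $\eta=1/2$, we have $m(\mathcal T)\le\varepsilon$. Some realization of the decoders attains this bound. ∎

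## VI. Conclusion

For independent bins, the worst-case saturation property on multiple domains was characterized, up to the losses in Theorem 1, by single-domain miss probabilities. This gave the redundancy of random matrices and of unions of their cosets. It also gave the one-shot message sizes of deterministic broadcast channels up to a gap of $\log\log k+O(1)$ bits per receiver.

The constants were not optimized. We do not know whether the exponent $1-\eta$ in Theorem 1(a) can be replaced by $1$ with an absolute spread constant. For fixed $k$ and growing block length, the results do not enlarge the rate regions of [1]. They concern the hypothesis that saturation needs and its dependence on the number of terminals.

## Appendix

### A. Proof of Lemma 1

We may assume that $\mathcal S\neq\emptyset$. Let $X$ be the number of points of $\mathcal S$ in the bin. Then $EX=x$, and (1) gives
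$$
EX^2=\frac1M\sum_{u,u'\in\mathcal S}\Pr[\mathsf Au=\mathsf Au']\le[1+\beta]x+\alpha x^2.
$$
The lemma follows from $\Pr[X>0]\ge[EX]^2/EX^2$. ∎

### B. Proof of Lemma 2

Let $h\equiv1-m$. The function $h$ is monotone and submodular, with $h(\emptyset)=0$, because it is an average of the functions $\mathcal S\mapsto\min\{1,|\mathcal S\cap\mathcal C|\}$. Also, $g$ is monotone and $h\le g$. Define
$$
\tau\equiv\min_{\mathcal S\text{ small, nonempty}}\frac{\max\{1,g(\mathcal S)\}}{\lambda(\mathcal S)},
$$
where an empty minimum is $\infty$. If $\tau=\infty$, take $w\equiv\infty$, and use $\mathcal S=\emptyset$ in (ii).

Otherwise a minimizer $\mathcal S^*$ satisfies $1\le\tau\lambda(\mathcal S^*)$ and $g(\mathcal S^*)\le\tau\lambda(\mathcal S^*)$. Hence $\mathcal S^*$ proves (ii) whenever $4\rho\ge\tau$, for any $w$. If $\tau\le4$, we can therefore take $w\equiv0$. In the following, we assume that $4<\tau<\infty$.

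Call $\mathcal S$ *poor* if $\tau\lambda(\mathcal S)\le1$ and $h(\mathcal S)\le\tau\lambda(\mathcal S)/4$. We claim that the union $\mathcal S$ of two disjoint poor sets is poor. It has $\tau\lambda(\mathcal S)\le2$, so it is small. By subadditivity, $h(\mathcal S)\le\tau\lambda(\mathcal S)/4\le1/2$, so $g(\mathcal S)<1$. The definition of $\tau$ now gives $\tau\lambda(\mathcal S)\le1$, as claimed.

Let $\mathcal P$ be a maximal poor set, possibly empty. A nonempty small set $\mathcal S$ disjoint from $\mathcal P$ is not poor. If $\tau\lambda(\mathcal S)>1$, the definition of $\tau$ gives $g(\mathcal S)\ge\tau\lambda(\mathcal S)$. Otherwise $g(\mathcal S)\ge h(\mathcal S)>\tau\lambda(\mathcal S)/4$. Thus
$$
g(\mathcal S)\ge\tau\lambda(\mathcal S)/4\quad\text{for all small }\mathcal S\subset\mathcal U\setminus\mathcal P.\tag{10}
$$

Next we assign rates inside $\mathcal P$. For $y:\mathcal P\to[0,\infty)$, write $y(\mathcal S)\equiv\sum_{x\in\mathcal S}y(x)$. Choose $y$ to maximize $\sum_x\sqrt{y(x)}$ subject to $y(\mathcal S)\le h(\mathcal S)$ for all $\mathcal S\subset\mathcal P$. Call a set *tight* if equality holds. By submodularity, tight sets are closed under union and intersection.

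Each $x\in\mathcal P$ lies in a tight set, since otherwise $y(x)$ could be increased. Let $\mathcal D_x$ be the smallest such set. If some $x'\in\mathcal D_x$ had $y(x')>y(x)$, then moving a small amount from $x'$ to $x$ would preserve feasibility and increase the objective. Hence $y\le y(x)$ on $\mathcal D_x$. It follows that every set $\{x\in\mathcal P:y(x)\le\theta\}$ is a union of sets $\mathcal D_x$, and is therefore tight.

Put $w\equiv Ny$ on $\mathcal P$ and $w\equiv\tau/4$ elsewhere. For small $\mathcal S$, feasibility of $y$ and (10) give
$$
2g(\mathcal S)\ge g(\mathcal S\cap\mathcal P)+g(\mathcal S\setminus\mathcal P)\ge\frac1N\sum_{x\in\mathcal S}w(x),
$$
which is (i).

It remains to prove (ii) when $4\rho<\tau$. Then $\mathcal S\equiv\{x:w(x)\le\rho\}$ is a tight subset of $\mathcal P$, and it is small. We have $h(\mathcal S)=y(\mathcal S)\le\rho\lambda(\mathcal S)$ and $h(\mathcal S)\le h(\mathcal P)\le1/4$. Therefore $g(\mathcal S)\le\frac43h(\mathcal S)\le\frac43\rho\lambda(\mathcal S)$, and this $\mathcal S$ satisfies (ii). ∎

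### C. Proof of Lemma 3

Write $q^{\mathcal S}\equiv\prod_{x\in\mathcal S}q_x$. A family *covers* another if every member of the latter contains a member of the former. Let $c(\mathcal F)$ be the minimum of $\sum_{\mathcal S}q^{\mathcal S}$ over all covers of $\mathcal F$. The union bound gives $c(\mathcal H)\ge\nu(\mathcal H)>1/7$.

Choose $I\ge0$ such that all members of $\mathcal H$ have fewer than $2^{I+1}$ points, and put $\mathcal H_I\equiv\mathcal H$. We perform rounds $i=I,I-1,\dots,0$. At the start of round $i$, each member of $\mathcal H_i$ has fewer than $2^{i+1}$ points and is contained in a member of $\mathcal H$.

In a *trial* of round $i$, we put $\theta_x\equiv\min\{1,2^{d(x)-i}\}$ and sample a set $\mathsf W$ containing each $x$ independently with probability
$$
p_x\equiv1-\exp(-2^9q_x\theta_x).
$$
The *fragments* are the inclusion-minimal sets among $\{\mathcal E\setminus\mathsf W:\mathcal E\in\mathcal H_i\}$. A fragment is *large* if it has at least $2^i$ points. Let $Y$ be the sum of $q^{\mathcal S}$ over the large fragments.

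**First, we evaluate $EY$.** If $\mathcal S$ is a fragment for $\mathsf W=\mathcal W$ and $\mathcal Z\equiv\mathcal W\cup\mathcal S$, then
$$
\Pr[\mathsf W=\mathcal W]\,q^{\mathcal S}
=\Pr[\mathsf W=\mathcal Z]\prod_{x\in\mathcal S}\frac{q_x[1-p_x]}{p_x}
\le\Pr[\mathsf W=\mathcal Z]\prod_{x\in\mathcal S}\frac1{2^9\theta_x}.
$$
For each $\mathcal Z$ that arises, fix a member $\mathcal E_{\mathcal Z}\in\mathcal H_i$ contained in $\mathcal Z$. Since $\mathcal E_{\mathcal Z}\setminus\mathcal W\subset\mathcal S$, minimality gives $\mathcal S\subset\mathcal E_{\mathcal Z}$. So there are at most $4^{2^i}$ choices of $\mathcal S$ for each $\mathcal Z$, and $\mathcal W=\mathcal Z\setminus\mathcal S$. The level condition gives
$$
\log\prod_{x\in\mathcal E_{\mathcal Z}}\theta_x^{-1}
=\sum_{s=0}^{i-1}\big|\{x\in\mathcal E_{\mathcal Z}:d(x)\le s\}\big|\le2^i.
$$
Summing over $\mathcal Z$ and large $\mathcal S$, we obtain
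$$
EY\le[4\cdot2\cdot2^{-9}]^{2^i}=64^{-2^i}.
$$

We accept the trial if $Y\le8^{-2^i}$, and otherwise repeat it with a fresh sample. Given the past, a trial is rejected with probability at most $f_i\equiv8^{-2^i}$, and $\sum_if_i\le1/7$. After acceptance, let $\mathcal H_{i-1}$ consist of the fragments that are not large.

The fragments cover $\mathcal H_i$, so $c(\mathcal H_{i-1})\ge c(\mathcal H_i)-f_i$. Hence $c(\mathcal H_{-1})>0$. Thus $\mathcal H_{-1}$ is nonempty, and its only possible member is the empty set. Tracing this fragment back through the rounds shows that the union of the accepted samples contains a member of $\mathcal H$.

**Next, we bound the total number $F$ of rejections.** Given the earlier rounds, the number $F_i$ of rejections in round $i$ satisfies
$$
E2^{F_i}\le\sum_{t\ge0}[2f_i]^t=\frac1{1-2f_i}.
$$
Therefore $E2^F\le[1-2/7]^{-1}<2$, and Markov's inequality gives $\Pr[F\ge L+1]\le2^{-L}$.

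**Finally, we place the samples inside $\mathsf V$.** Give each point an independent Poisson process of rate one. In each trial, let $x\in\mathsf W$ if the next unused interval of length $2^9q_x\theta_x$ in its process contains an arrival. The intervals are determined by the earlier trials, so independent increments give the required conditional distributions.

The sum of $\theta_x$ over the rounds is at most $d(x)+2$. If $F\le L$, the total length used for $x$ is thus at most $2^9q_x[d(x)+L+2]$. The points having an arrival by that time form a set with independent inclusions of exactly the probabilities in the lemma. This set contains a member of $\mathcal H$ whenever $F\le L$. Larger inclusion probabilities can only help. ∎

### D. Proof of Lemmas 4 and 5

For numbers $s_j,t_j\in[0,1]$ with $s_j\le t_j+\delta_j$, replacing one factor at a time gives $\prod_js_j\le\prod_jt_j+\sum_j\delta_j$. Hence a group $\mathcal G$ of a test for $K\boldsymbol n$ contributes at most $e^{-K}+\sum_{j\in\mathcal G}\delta_j$. Summing over the disjoint groups proves Lemma 4.

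For Lemma 5, draw the points of $\mathsf S$ one at a time. Since $t\le|\mathcal U|/2$, a fixed set $\mathcal C$ is avoided with probability at least
$$
\big[\max\{0,\,1-2|\mathcal C|/|\mathcal U|\}\big]^t.
$$
This expression is convex in $|\mathcal C|$. By Jensen's inequality, its mean is at least $[1-2p]^t\ge e^{-4pt}$. ∎
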